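\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\XX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Learning with Few Invariant Features:\\ A Doubly Logarithmic Johnson--Lindenstrauss Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features reproduce a group invariant kernel on $N$ signals with a number of templates of order $\log N$, in agreement with the Johnson--Lindenstrauss lemma. We show that the number of features can be made exponentially smaller when the data have low intrinsic dimension. More precisely, every $N$-point subset of a Hilbert space with doubling dimension $k$ embeds with distortion $1+\eps$ into a Euclidean space of dimension $O(\eps^{-4}k\log\log N)$. The factor $k$ is necessary, and so is some growth in $N$, by the recent negative solution of the Lang--Plaut problem. It follows that every finite metric space attains its optimal Euclidean distortion, up to a factor $1+\eps$, in the same dimension. For the cumulative distribution kernel of a finite group, the method gives a finite invariant feature map that preserves the kernel distances between all signals up to a factor $1+\eps$. The features are built in layers, each combining a contraction obtained from optimal transport with a local random projection.
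\end{abstract}

\section{Introduction}
An invariant representation discards the variability due to a group of transformations, so its size should depend on the variability that remains. Mroueh, Voinea and Poggio \cite{MVP} studied the representations of I-theory \cite{Anselmi} through the kernels they induce. They proved that $O(\eps^{-2}\log N)$ random templates reproduce an invariant kernel on $N$ signals with additive error $\eps$, and asked what a data dependent choice could achieve. Their bound does not take into account the dimension of the set of orbits.

We ask how many features are needed when that dimension is small and arbitrary data dependent features are allowed. Since a kernel is an embedding in a Hilbert space, this is the quantitative form of a basic question in metric geometry, raised by Lang and Plaut \cite{LP} and by Gupta, Krauthgamer and Lee \cite{GKL}: can the factor $\log N$ in the Johnson--Lindenstrauss lemma \cite{JL} be replaced by a function of the doubling dimension? The answer was recently shown to be negative \cite{OAI}. On the positive side, we know of no earlier bound $o(\log N)$, even for a fixed doubling dimension and a fixed distortion. We prove that $\log\log N$ suffices. We begin with the setting, and review related work in Section~\ref{sec:prev}.

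\subsection{Group Invariant Kernels and Their Dimension}
\noindent\textbf{Kernel Distances.} Let $G$ be a compact group of orthogonal transformations of $\R^d$, and let $\XX\subset\mathbb S^{d-1}$ be a $G$-invariant set of signals. The orbit space $\XX/G$ carries the metric $\rho(x,z)=\min_{g\in G}|x-gz|$. A continuous positive semi-definite kernel $K$ is invariant if $K(gx,g'z)=K(x,z)$ for all $g,g'\in G$. Its feature map $F(x)=K(x,\cdot)$ takes values in a Hilbert space and defines
\[
d_K(x,z)=|F(x)-F(z)|=\big(K(x,x)+K(z,z)-2K(x,z)\big)^{1/2}.
\]
Any function of $F(x)$ is exactly invariant.

\medskip\noindent\textbf{The CDF Kernel.} Let $g$ follow the Haar measure and let the template $t$ be uniform on $\mathbb S^{d-1}$. The kernel of \cite{MVP}, in its version with spherical templates, is
\begin{equation}\label{eq:cdf}
K(x,z)=\E_t\int_{-1}^1\psi(x,t,\tau)\psi(z,t,\tau)\,d\tau,\qquad \psi(x,t,\tau)=\mathbb P_g(\langle gx,t\rangle\le\tau).
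\end{equation}
It is a Haar-integration kernel in the sense of \cite{HVB}.

\medskip\noindent\textbf{Intrinsic Dimension.} A metric space has doubling dimension at most $k$ if every ball is covered by $2^k$ balls of half the radius. We use a slightly more flexible notion. For $\Lambda\ge2$ and $k\ge1$, a space is \emph{$(\Lambda,k)$-homogeneous} if, for all $0<r\le R$, every $r$-separated subset of diameter at most $R$ has at most $(\Lambda R/r)^k$ points. Doubling dimension at most $k$ implies $(4,k)$-homogeneity. A map of distortion $\kappa$ replaces $\Lambda$ by $\kappa\Lambda$ and leaves $k$ unchanged.

The orbit space $\XX/G$ is always $(3,d)$-homogeneous: lift a separated set to a ball of radius $R$ and compare volumes. If the signals are the transforms of a low dimensional core set, then $k$ can be much smaller than $d$.

\subsection{Contributions}
\begin{enumerate}
\item For any kernel, $O(\eps^{-4}k\log\log N)$ features preserve all distances up to a factor $1+\eps$ on a data set of $N$ points with doubling dimension $k$ (Theorem~\ref{thm:main}). This is our main result.
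\item Every $N$-point metric space of doubling dimension $k$ attains its best Euclidean distortion, up to a factor $1+\eps$, in that dimension (Corollary~\ref{cor:metric}). This applies in particular to sets of orbits.
\item When the kernel distance is comparable to the square root of a metric, the dependence on $N$ disappears (Theorem~\ref{thm:root}). For the kernel \eqref{eq:cdf} and a finite group, $O(\eps^{-4}d\log(d|G|/\eps))$ features give relative error $\eps$ on the whole sphere (Corollary~\ref{cor:cdf}).
\item Nearest neighbor learning in the reduced features converges at a rate governed by $k$ (Theorem~\ref{thm:learn}).
\end{enumerate}

\section{From Kernels to Layered Feature Maps}
This section describes the construction informally. Let $X$ be the image of the data under $F$. After one random projection we may assume that $X\subset\R^n$ with $n$ polylogarithmic in $N$. Let $\eta$ be a negative power of $\log N$.

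Inside a ball, and at a resolution $\eta^T$ times its radius, $X$ has only $\eta^{-O(Tk)}$ distinguishable points. A random projection to dimension $m\approx Tk\log(1/\eta)$ is therefore accurate on one such window of scales. The difficulty is to reuse the same $m$ coordinates for every window. We go from coarse to fine scales, adding one layer per window. At the start of a window the current map $f$ is almost affine, and the layer replaces it by a smoothed version of
\[
f\circ\Psi+Pg .
\]

\noindent\textbf{Flattening.} The map $\Psi:\R^n\to\R^n$ moves points very little and has Lipschitz constant $1+O(\eta)$. At every point of $X$, its derivative has squared Hilbert--Schmidt norm $O(k)$. Thus $f\circ\Psi$ retains the coarse distances already encoded by $f$, while its derivative $M$ occupies only about $k$ directions of the target. We obtain $\Psi$ from an optimal transport problem.

\medskip\noindent\textbf{Refilling.} The matrix $P$ is a soft projection on the directions that $M$ leaves free. The map $g$ is a small, rapidly oscillating random feature map that restores the missing metric $I-M^\top M$ on the current window.

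\medskip\noindent\textbf{Resetting.} A layer can increase the norm of the derivative by $O(\eta)$, and the number of layers is unbounded. We arrange that $\Psi$ has derivative zero at $x$ unless the number of data points near $x$ is halved across the window. At most $\log_2N$ increases then accumulate at $x$. This dictates the choice of $\eta$, and $\log(1/\eta)$ is the $\log\log N$ in our bound.

\medskip\noindent\textbf{Staggering.} Distances near the two ends of a window may be contracted. We concatenate $O(1/\eps)$ copies of the construction with shifted windows, so that each distance is near an end in at most one copy.

\begin{remark}[Nonlinearity is necessary]
No linear function of $F$ achieves our bound for all kernels; compare \cite{IN}. Let $e_0=0$ and let $e_1,\dots,e_q$ be orthonormal. For $0\le i<j\le q$ take the two points $a_{ij}$ and $a_{ij}+e_i-e_j$, with the $a_{ij}$ placed along a line at spacing $10$. This set has bounded doubling dimension. A linear map of distortion $2$ on it sends the $e_i$, after scaling, to a $\frac12$-separated subset of the unit ball. It therefore has rank $\Omega(\log q)=\Omega(\log N)$.
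\end{remark}

\section{A Doubly Logarithmic Bound and a Uniform Embedding Result}
We now state our results, with proofs in the appendices. Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\eps\in(0,\frac12]$.

\begin{theorem}[Johnson--Lindenstrauss type theorem in doubly logarithmic dimension]\label{thm:main}
Let $X$ be a $(\Lambda,k)$-homogeneous subset of a Hilbert space with at most $N$ points, $N\ge3$. There is a map $f:X\to\R^m$, with
\[
m\le C\eps^{-4}\,k\,\log(\Lambda\log N),
\]
such that
\begin{equation}\label{eq:iso}
(1-\eps)|x-y|\le|f(x)-f(y)|\le|x-y|\qquad\text{for all }x,y\in X.
\end{equation}
In particular $m=O(\eps^{-4}k\log\log N)$ if $X$ has doubling dimension at most $k$.
\end{theorem}

\begin{remark}
1) A set that embeds in $\R^m$ with distortion $2$ has doubling dimension $O(m)$. For fixed $\eps$, Theorem~\ref{thm:main} thus determines the least possible dimension of \emph{every} $N$-point Euclidean set up to a factor $O(\log\log N)$.
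2) There is a doubling subset of Hilbert space with no bi-Lipschitz embedding in any $\R^m$ \cite{OAI}. By compactness, the dependence on $N$ cannot be removed. We do not know whether $\log\log N$ is the right order, or whether $\eps^{-4}$ can be replaced by $\eps^{-2}$.
3) The theorem bounds the number of features. We make no claim about the time needed to compute them.
\end{remark}

Write $c_2(X)$ for the least distortion of an embedding of a metric space $X$ in Hilbert space.

\begin{corollary}[Optimal distortion in low dimension]\label{cor:metric}
Every $N$-point metric space $X$ of doubling dimension at most $k$ embeds with distortion at most $(1+\eps)c_2(X)$ into a Euclidean space of dimension $O(\eps^{-4}k\log\log N)$. In particular it embeds with distortion $O(\sqrt{k\log N})$ in dimension $O(k\log\log N)$.
\end{corollary}

The features extend to unseen signals, at a cost that is doubly logarithmic in the resolution.

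\begin{corollary}[All signals]\label{cor:all}
Let $K$ be an invariant kernel for which $F(\XX)$ is $(\Lambda,k)$-homogeneous and has diameter at most $1$, and let $\delta\in(0,\frac13]$. There is an invariant $\Phi:\XX\to\R^m$, with $m\le C\eps^{-4}k\log(k\Lambda\log(1/\delta))$, such that
\begin{equation}\label{eq:all}
(1-\eps)d_K(x,z)-\delta\le|\Phi(x)-\Phi(z)|\le d_K(x,z)\qquad\text{for all }x,z\in\XX.
\end{equation}
\end{corollary}

For kernels that behave like \eqref{eq:cdf}, the accumulated errors can be cancelled after every layer. Neither $N$ nor $\delta$ then appears.

\begin{theorem}[Square root metrics]\label{thm:root}
Let $X$ be a $(\Lambda,k)$-homogeneous subset of a Hilbert space, of any cardinality. Assume that $\sqrt{\rho(x,y)}\le|x-y|\le\kappa\sqrt{\rho(x,y)}$ for some metric $\rho$ on $X$ and some $\kappa\ge1$. Then \eqref{eq:iso} holds for some $f:X\to\R^m$ with $m\le C\eps^{-4}k\log(k\Lambda\kappa/\eps)$.
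\end{theorem}

\begin{corollary}[The CDF kernel]\label{cor:cdf}
Let $K$ be the kernel \eqref{eq:cdf}, and let $(\XX/G,\rho)$ be $(\Lambda,k)$-homogeneous.
\begin{enumerate}
\item If $G$ is finite, there is an invariant $\Phi:\XX\to\R^m$, with $m\le C\eps^{-4}k\log(k\Lambda|G|/\eps)$, such that \eqref{eq:all} holds with $\delta=0$.
\item For any compact $G$ and $\zeta\in(0,1)$, there is an invariant $\Phi:\XX\to\R^m$, with $m\le C\eps^{-4}k\log(k\Lambda/(\eps\zeta))$, such that for all $x,z\in\XX$,
\[
(1-\eps)d_K(x,z)\le|\Phi(x)-\Phi(z)|\le d_K(x,z)+\zeta\sqrt{\rho(x,z)}.
\]
\end{enumerate}
\end{corollary}

\section{Learning with the Reduced Features}
Our features preserve distances, so they suit metric learning rules. We record the standard consequence for nearest neighbors. It applies to every function of norm at most $L$ in the reproducing kernel Hilbert space of $K$, since such a function is $L$-Lipschitz for $d_K$.

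\begin{theorem}[Learning with few invariant features]\label{thm:learn}
Let $K$ be as in Corollary~\ref{cor:all}, let $\Phi$ satisfy \eqref{eq:all}, and let $h:\XX\to\R$ be $L$-Lipschitz for $d_K$. Let $x,x_1,\dots,x_\ell$ be independent samples from any distribution on $\XX$. Set $\hat h(x)=h(x_j)$, where $j$ is the first index minimizing $|\Phi(x)-\Phi(x_j)|$. Then $\hat h$ is invariant and
\[
\E|\hat h(x)-h(x)|\le 2L\big(3\Lambda\,\ell^{-1/(k+1)}+\delta\big).
\]
\end{theorem}

The rule is unchanged if each training signal is replaced by a representative in the core set. With $\delta$ of order $\ell^{-1/(k+1)}$, the number of features grows like $\log\log\ell$.

\section{Relation to Previous Work}\label{sec:prev}
\textbf{Approximating Kernels.} Random features \cite{RR}, and their invariant version \cite{MVP}, sample an integral representation of the kernel. They are data independent and cheap to evaluate, and their basic guarantees are additive. Our features are nonlinear functions of $F$, chosen for the data, and have relative error at all scales.

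\medskip\noindent\textbf{Dimension Reduction.} The Johnson--Lindenstrauss bound is optimal for general point sets \cite{LN}. For doubling sets, dimensions independent of $N$ were known for weaker tasks. Indyk and Naor \cite{IN} preserve approximate nearest neighbors. The closest results are those of Gottlieb and Krauthgamer \cite{GK} and of Bartal, Recht and Schulman \cite{BRS}, who preserve a single range of scales, or the snowflaked distances $|x-y|^\alpha$ for a fixed $\alpha<1$. Our refilling step follows their principle of combining a bounded map with local random projections. Snowflaking makes distant scales interact weakly, which fails for the distances themselves; the flattening step deals with this. Theorem~\ref{thm:root} extends the case $\alpha=\frac12$ to Hilbertian metrics that are only comparable to a snowflake.

\medskip\noindent\textbf{Doubling Metrics.} A doubling metric embeds in Hilbert space with distortion $O(\sqrt{k\log N})$ \cite{GKL,KLMN}, and the dependence on $N$ is optimal. In dimension $O(k\log\log N)$, Chan, Gupta and Talwar \cite{CGT} obtained distortion $O(\log N/\sqrt{\log\log N})$; see also \cite{ABN}. Corollary~\ref{cor:metric} gives, in that dimension, the optimal distortion of each space up to a constant factor.

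\medskip\noindent\textbf{Sources of the Method.} Restoring a metric by small oscillations in normal directions is due to Nash \cite{Nash}. Reusing coordinates across scales is central to \cite{NN,Tao}. Perturbing a Lipschitz map so that it collapses the directions transverse to a thin set is an idea from geometric measure theory \cite{ACP,Bate}, and a related use of optimal transport appears in \cite{Serre}. The variational problem in Lemma~\ref{lem:finite} is the barycentric transport problem studied by Gozlan and Juillet \cite{GJ}. Charging a scale to the growth of the counting measure comes from \cite{KLMN}.

\appendix
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:root}}
Balls are closed, $Df$ is the derivative, and $\|\cdot\|$ is the operator norm. We write $g^{[\sigma]}(z)$ for the average of $g$ over $B(z,\sigma)$. The standard facts (T1)--(T8) are stated in Appendix~\ref{app:tools}.

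In the three lemmas below, $X\subset\R^n$ is finite and $(\Lambda,k)$-homogeneous, and $\theta\in(0,\frac1{10})$. The parameter $\eta>0$ is smaller than a suitable absolute constant and satisfies
\begin{equation}\label{eq:eta}
\max(n,\Lambda,\theta^{-2})\le1/\eta .
\end{equation}

\begin{lemma}[Flattening a finite set]\label{lem:finite}
For any $z_1,\dots,z_q\in\R^n$ there is a $C^1$ map $\Pi:\R^n\to\R^n$ with symmetric derivative such that
\[
|\Pi-\id|\le1,\qquad 0\preceq D\Pi\preceq I,\qquad \Lip(D\Pi)\le2\eta^{-10},
\]
and $\tr D\Pi\le1+\log(2q)/\log(1/\eta)$ on each ball $B(z_i,\eta^9)$.
\end{lemma}

\begin{proof}
\emph{The transport problem.} Let $\gamma$ be the uniform probability measure on the unit ball. The families $(\gamma_1,\dots,\gamma_q)$ of probability measures with $\frac1q\sum_i\gamma_i=\gamma$ form a convex, weakly compact set. Choose one that minimizes $\sum_i|z_i-v_i|^2$, where $v_i$ is the barycenter of $\gamma_i$, and put $p_i=z_i-v_i$.

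The first order condition gives $\sum_i\langle p_i,v_i'\rangle\le\sum_i\langle p_i,v_i\rangle$ for the barycenters $v_i'$ of any other family. Hence $\frac1q\sum_i\delta_{p_i}\otimes\gamma_i$ maximizes $\int\langle p,\xi\rangle$ among the couplings of its marginals. By (T4) there is a $1$-Lipschitz convex function $u$ with $\supp\gamma_i\subset\partial u(p_i)$ for all $i$. The proximal map $\Pi_0=(\id+\partial u)^{-1}$ is the $1$-Lipschitz gradient of a convex function, and
\[
|\Pi_0-\id|\le1,\qquad \Pi_0(p_i+\xi)=p_i\quad(\xi\in\supp\gamma_i).
\]
Since $\partial u(p_i)$ is closed and convex, it contains $v_i$, so $\Pi_0(z_i)=p_i$ as well.

\emph{Each $\gamma_i$ is thin in few directions.} Fix $i$ and let $\Sigma$ be the covariance matrix of $\gamma_i$. Let $E$ be the spectral projection of $\Sigma$ on the eigenvalues at most $\eta^6$, and let $j$ be its rank. By Markov's inequality, the set $\{\xi:|E(\xi-v_i)|\le\sqrt{2n}\,\eta^3\}$ has $\gamma_i$-measure at least $\frac12$. A $j$-dimensional marginal of $\gamma$ has density at most $\omega_{n-j}/\omega_n\le n^{j/2}$, where $\omega_l$ is the volume of the unit ball of $\R^l$. The $\gamma$-measure of that set is therefore at most $(3n\eta^3)^j\le\eta^j$. As $\gamma_i\le q\gamma$, we get
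\begin{equation}\label{eq:rank}
j\le\log(2q)/\log(1/\eta).
\end{equation}

\emph{The other directions are collapsed.} Let $|y-z_i|\le t$ and $w=\Pi_0(y)-p_i$, so that $|w|\le t$. For $\xi\in\supp\gamma_i$, monotonicity of $\Pi_0$ gives $\langle w,y-p_i-\xi\rangle\ge0$, that is,
\[
\langle w,\xi-v_i\rangle\le\langle w,y-z_i\rangle\le t|w|.
\]
Under $\gamma_i$ the left side has mean zero and is at least $-2|w|$. A centered variable with values in $[-\alpha,\beta]$ has variance at most $\alpha\beta$. Thus $w^\top\Sigma w\le2t^3$, and
\begin{equation}\label{eq:thin}
|(I-E)(\Pi_0(y)-p_i)|\le\sqrt{2t^3}\,\eta^{-3}.
\end{equation}

\emph{Smoothing.} Put $\sigma=\eta^9$ and $\Pi=\Pi_0^{[\sigma]}$. The three displayed properties in the statement follow from (T6). Let $y\in B(z_i,\sigma)$. Then $\tr(E\,D\Pi(y))\le j$. Moreover $\tr((I-E)D\Pi(y))$ is the average over $B(y,\sigma)$ of the divergence of $(I-E)(\Pi_0-p_i)$. By the divergence theorem and \eqref{eq:thin} with $t=2\sigma$, it is at most
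\[
\frac n\sigma\cdot4\sigma^{3/2}\eta^{-3}\le4\eta^{1/2}\le1 .
\]
Together with \eqref{eq:rank} this proves the lemma.
\end{proof}

Call $x\in X$ \emph{heavy at scale $s$} if $\#(X\cap B(x,\eta^2s))>\frac12\#(X\cap B(x,s))$.

\begin{lemma}[The flattening map]\label{lem:flat}
There is a $C^1$ map $\Psi:\R^n\to\R^n$ such that
\[
|\Psi-\id|\le5\eta^2,\qquad\|D\Psi\|\le1+C\eta,\qquad\Lip(D\Psi)\le C\eta^{-12}.
\]
Moreover $\|D\Psi(x)\|_{\HS}^2\le Ck$ for all $x\in X$, and $D\Psi(x)=0$ if $x$ is heavy at scale $1$.
\end{lemma}

\begin{proof}
\emph{Gluing.} Put $r=\eta^2$ and $Y=X/r$. Let $(\chi_Q)$ be the partition of unity (T7) with mesh $1/\eta$. Let $Z_Q$ be a maximal $\eta^9$-separated subset of $Y\cap\supp\chi_Q$. By homogeneity and \eqref{eq:eta},
\[
2\,\#Z_Q\le2(2\Lambda\sqrt n\,\eta^{-10})^k\le\eta^{-12k}.
\]
Let $\Pi_Q$ be the map of Lemma~\ref{lem:finite} for $Z_Q$, or the identity if $Z_Q$ is empty. For $\widetilde\Pi=\sum_Q\chi_Q^2\Pi_Q$ we have $|\widetilde\Pi-\id|\le1$ and
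\[
D\widetilde\Pi=\sum_Q\chi_Q^2\,D\Pi_Q+2\sum_Q\chi_Q\,(\Pi_Q-\id)\,D\chi_Q .
\]
The first sum lies between $0$ and $I$, and has trace at most $13k$ at points of $Y$. The second has operator norm at most $C\eta$, by Cauchy--Schwarz and (T7), and hence Hilbert--Schmidt norm at most $C\eta\sqrt n\le1$. Differentiating once more, almost everywhere, gives $\Lip(D\widetilde\Pi)\le C\eta^{-10}$. So $\Pi(z)=r\widetilde\Pi(z/r)$ satisfies
\[
|\Pi-\id|\le r,\quad\|D\Pi\|\le1+C\eta,\quad\Lip(D\Pi)\le C\eta^{-12},\quad\|D\Pi\|_{\HS}^2\le Ck\ \text{ on }X.
\]

\emph{Heavy points.} Two heavy points at distance at most $\frac12$ are at distance at most $2r$. Otherwise their $r$-balls would be disjoint and contained in both unit balls, and the point with the less populated $r$-ball would not be heavy. Choose a maximal set $H$ of heavy points with mutual distances greater than $\frac12$. Every heavy point is within $2r$ of $H$.

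Take a smooth function $\beta$ on $[0,\infty)$ with $\beta(t)=t$ on $[0,3r]$, $\beta=0$ on $[\frac14,\infty)$, and
\[
0\le\beta(t)\le\min(t,4r),\qquad-Cr\le\beta'\le1,\qquad|\beta''|\le C/r .
\]
Define
\[
\Xi(z)=z-\sum_{y\in H}\beta(|z-y|)\frac{z-y}{|z-y|}.
\]
The summands have disjoint supports. The matrix $D\Xi$ is symmetric, with eigenvalues of the form $1-\beta'(t)$ and $1-\beta(t)/t$. Hence $\|D\Xi\|\le1+Cr$. Also $|\Xi-\id|\le4r$, $\Lip(D\Xi)\le C/r$, and $D\Xi=0$ within distance $3r$ of $H$. The map $\Psi=\Xi\circ\Pi$ has all the stated properties, since $\Pi$ sends every heavy point to within $3r$ of $H$.
\end{proof}

Write $U_s=\bigcup_{x\in X}B(x,s)$. A map $f$ with values in $\R^m$ is \emph{regular at scale $s$} if it is $C^1$ near $U_s$ and $Df$ is $(\eta/s)$-Lipschitz on each ball $B(x,s)$, $x\in X$. Put $\lambda_f(x)=\max(1,\|Df(x)\|)$.

\begin{lemma}[One layer]\label{lem:layer}
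There are absolute constants $C_0,C_1$ with the following property. Let $T\ge\max(25,1/\theta)$ and $m\ge C_1\theta^{-2}Tk\log(1/\eta)$. Let $f$ be regular at scale $s$, with $\lambda_f\le2$ on $X$. Then there is a map $f'$ with values in $\R^m$, of class $C^1$ near $U_{s/2}$ and regular at scale $\eta^Ts$, such that for all $x,y\in X$:
\begin{enumerate}
\item[(a)] $|f'(x)-f(x)|\le\eta s$;
\item[(b)] $\|Df'\|\le\lambda_f(x)+C_0\eta$ on $B(x,s/2)$;
\item[(c)] $\|Df'(x)\|\le1+C_0\eta$ if $x$ is heavy at scale $s$;
\item[(d)] $|f'(x)-f'(y)|\ge(1-C\theta)|x-y|$ if $\eta^{T-4}s\le|x-y|\le\eta^{21}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the domain and the target so that $s=1$.

\medskip\noindent\emph{Step 1: flattening.} On $U_{0.9}$ put $f_1=f\circ\Psi$ and $M=Df_1$. By Lemma~\ref{lem:flat}, on each ball $B(x,0.9)$ we have
\begin{equation}\label{eq:M}
\|M\|\le\lambda_f(x)+C\eta\le3,\qquad\Lip(M)\le\eta^{-13}.
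\end{equation}
For $x\in X$ we have $|f_1(x)-f(x)|\le15\eta^2$ and $\|M(x)\|_{\HS}^2\le Ck$, and $M(x)=0$ if $x$ is heavy. Using positive parts of symmetric matrices, define
\[
A=(I-M^\top M)_+^{1/2},\qquad P=(I-\theta^{-2}MM^\top)_+ .
\]
Both lie between $0$ and $I$. By (T8) and \eqref{eq:eta}, on each of these balls
\begin{equation}\label{eq:AP}
\Lip(A^2)\le6\sqrt n\,\eta^{-13},\qquad\Lip(P)\le\eta^{-15}.
\end{equation}
The singular value decomposition of $M$ gives, for every $v\in\R^n$,
\begin{equation}\label{eq:svd}
|v|^2\le|Mv|^2+|Av|^2\le\max(1,\|M\|)^2|v|^2,\qquad|PMv|\le\theta|Av|.
\end{equation}
For the last inequality, note that $t(1-t^2/\theta^2)\le\theta\sqrt{1-t^2}$ when $0\le t\le\theta$. Since $|Mv+Pw|^2\le|Mv|^2+2\theta|Av||w|+|w|^2$, we obtain
\begin{equation}\label{eq:short}
|w|\le(1-\theta)|Av|\quad\Longrightarrow\quad|Mv+Pw|\le\max(1,\|M\|)\,|v|.
\end{equation}
Finally, at points of $X$, if $C_1$ is large enough,
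\begin{equation}\label{eq:room}
\tr(I-P^2)\le2\theta^{-2}\|M\|_{\HS}^2\le\theta m .
\end{equation}

\medskip\noindent\emph{Step 2: a small map with metric $A^2$.} Let $(\chi_Q)$ be the partition (T7) with mesh $\eta^{17}$. If the cube supporting $\chi_Q$ meets $U_{0.8}$, let $A_Q$ be the value of $A$ at its center. Otherwise let $A_Q=0$. By \eqref{eq:AP}, $\|A_Q^2-A(z)^2\|\le\eta^2$ whenever $z\in U_{0.8}\cap\supp\chi_Q$. Put $b=\eta^{19}$ and
\[
\phi(u)=b\big(\cos(u_l/b),\sin(u_l/b)\big)_{l\le n}\in\R^{2n},\qquad
\Theta(z)=\big(\chi_Q(z)\,\phi(A_Qz)\big)_Q\in\ell_2 .
\]
Then $|\Theta|=|\phi|=b\sqrt n$, and $D\phi$ is an isometry with range orthogonal to $\phi$. Hence, on $U_{0.8}$,
\begin{equation}\label{eq:up}
|D\Theta\,v|^2=\sum_Q\chi_Q^2|A_Qv|^2+nb^2|D\chi\,v|^2\le|Av|^2+2\eta^2|v|^2 .
\end{equation}
We also have $|\phi(u)-\phi(u')|\ge(1-\eta)|u-u'|$ when $|u-u'|\le\eta b$. So for $z\in X$ and $|v|\le\eta^{20}$,
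\begin{align}
|\Theta(z+v)-\Theta(z)|&\ge(1-\eta)\Big(\sum_Q\chi_Q(z)^2|A_Qv|^2\Big)^{1/2}-b\sqrt n\,|\chi(z+v)-\chi(z)|\nonumber\\
&\ge|A(z)v|-3\eta|v|.\label{eq:down}
\end{align}

\medskip\noindent\emph{Step 3: local random projection.} Let $\sigma=\eta^{T-3}$ and let $Z$ be a maximal $\sigma$-separated subset of $X$. Take independent $m\times2n$ matrices $\Gamma_Q$ with independent $\mathcal N(0,1/m)$ entries, and put
\[
g_0(z)=\sum_Q\chi_Q(z)\,\Gamma_Q\,\phi(A_Qz).
\]
Call $z\in Z$ good if $|g_0(z)|\le2b\sqrt n$ and, for all $z'\in Z\cap B(z,1)$,
\begin{equation}\label{eq:good}
\begin{aligned}
|g_0(z')-g_0(z)|&\le(1+\theta)|\Theta(z')-\Theta(z)|,\\
|P(z)(g_0(z')-g_0(z))|&\ge(1-2\theta)|\Theta(z')-\Theta(z)|.
\end{aligned}
\end{equation}
The vector $g_0(z')-g_0(z)$ is centered Gaussian with covariance $|\Theta(z')-\Theta(z)|^2I/m$, and $g_0(z)$ has covariance $nb^2I/m$. By (T5) and \eqref{eq:room}, each of these inequalities fails with probability at most $e^{-c\theta^2m}$.

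A ball of radius $3$ contains at most $(6\Lambda/\sigma)^k\le\eta^{-Tk}$ points of $Z$. So the event that $z$ is not good has probability at most $3\eta^{-Tk}e^{-c\theta^2m}$. It depends only on those $\Gamma_Q$ for which $\supp\chi_Q$ meets $B(z,1)$. It is therefore independent of the family of events attached to points outside $B(z,3)$. For $C_1$ large, the local lemma (T3) gives an outcome in which all points of $Z$ are good. Fix such an outcome.

\medskip\noindent\emph{Step 4: extension.} Put $\widetilde\Theta(z)=(\Theta(z),\eta z)$. The map
\[
\widetilde\Theta(z)\longmapsto(1-2\theta)g_0(z),\qquad z\in Z,
\]
is $(1-\theta)$-Lipschitz. For $|z-z'|\le1$ this follows from \eqref{eq:good}. For $|z-z'|>1$ it follows from $|g_0(z')-g_0(z)|\le4b\sqrt n\le\eta$. Extend this map to the whole Hilbert space by Kirszbraun's theorem (T2), and project its values on the ball of radius $2b\sqrt n$. Composing with $\widetilde\Theta$ gives a Lipschitz map $g:\R^n\to\R^m$. By \eqref{eq:up},
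\begin{equation}\label{eq:g}
g=(1-2\theta)g_0\ \text{ on }Z,\qquad|g|\le\eta^{18},\qquad|Dg\,v|\le(1-\theta)|Av|+2\eta|v|\ \text{ a.e.\ on }U_{0.8}.
\end{equation}

Let $f_2=f_1+Pg$. Its derivative in the direction $v$ is $Mv+P\,Dg\,v+(DP\,v)g$, and the last term has norm at most $\eta^3|v|$. By \eqref{eq:g}, the vector $Dg\,v$ is within $2\eta|v|$ of a vector $w$ to which \eqref{eq:short} applies. Therefore
\begin{equation}\label{eq:f2}
\|Df_2\|\le\max(1,\|M\|)+3\eta\qquad\text{a.e.\ on }U_{0.8}.
\end{equation}
In particular, by \eqref{eq:M}, $f_2$ is $3$-Lipschitz on each ball $B(x,0.8)$.

\medskip\noindent\emph{Step 5: the lower bound.} Let $z,z'\in Z$ and $v=z'-z$, with $|v|\le\eta^{20}$. Put $w=g(z')-g(z)$, and evaluate $M,A,P$ at $z$. By \eqref{eq:M}, \eqref{eq:AP} and \eqref{eq:g},
\[
|f_2(z')-f_2(z)-Mv-Pw|\le\eta^{-13}|v|^2+\eta^3|v|\le\eta|v|,\qquad|w|\le2|v|.
\]
By \eqref{eq:down} and \eqref{eq:good}, $|Pw|\ge|Av|-C\theta|v|$. Then \eqref{eq:svd} gives
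\[
|Mv+Pw|^2\ge|Mv|^2+|Pw|^2-2\theta|Av||w|\ge|Mv|^2+|Av|^2-C\theta|v|^2\ge(1-C\theta)|v|^2 .
\]
Hence $|f_2(z')-f_2(z)|\ge(1-C\theta)|z'-z|$.

\medskip\noindent\emph{Step 6: smoothing.} Let $f'=f_2^{[\sigma]}$. By (T6), on each ball $B(x,\frac12)$ we have $|f'-f_2|\le3\sigma$ and $\Lip(Df')\le6n/\sigma\le\eta^{1-T}$. So $f'$ is regular at scale $\eta^T$.

Property (a) holds because $15\eta^2+\eta^{18}+3\sigma\le\eta$. Property (b) follows from \eqref{eq:M} and \eqref{eq:f2}. If $x$ is heavy, then $\|M\|\le\eta^{-13}\sigma\le1$ on $B(x,\sigma)$, so \eqref{eq:f2} gives (c). For (d), replace $x$ and $y$ by points of $Z$ at distance at most $\sigma\le\eta|x-y|$ from them, and apply Step 5.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\eps^{-2}\ge\log N$, the result follows from (T1). Assume the contrary, and let $\theta=c\eps$ for a small absolute constant $c$. By (T1), at the price of a distortion $1+\theta$ and of doubling $\Lambda$, we may assume $X\subset\R^n$ with $n\le C\log^2N$. Take $\eta=c'(\Lambda\log N)^{-2}$, with the absolute constant $c'$ so small that \eqref{eq:eta} holds and
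\begin{equation}\label{eq:budget}
C_0\eta(1+\log_2N)\le\theta .
\end{equation}
Put $p=\lceil1/\theta\rceil$, $T=25p$ and $m_0=\lceil C_1\theta^{-2}Tk\log(1/\eta)\rceil$. Let $R$ be the diameter of $X$.

\emph{One copy.} Fix $a\in\{0,\dots,p-1\}$ and put $s_t=R\eta^{tT-25a}$ for $t\ge0$. The zero map $f_0$ into $\R^{m_0}$ is regular at scale $s_0$. Obtain $f_{t+1}$ from $f_t$ by Lemma~\ref{lem:layer} at scale $s_t$, and stop once $s_t$ is less than the smallest distance in $X$. Call the last map $f^{(a)}$.

We check that the hypothesis $\lambda_{f_t}\le2$ persists. If $x$ is not heavy at scale $s_t$, then
\[
\#(X\cap B(x,s_{t+1}))\le\tfrac12\#(X\cap B(x,s_t)).
\]
This happens for at most $\log_2N$ values of $t$. Each of those layers increases $\lambda_{f_t}(x)$ by at most $C_0\eta$, by (b). After any other layer its value is at most $1+C_0\eta$, by (c). By induction and \eqref{eq:budget}, $\lambda_{f_t}\le1+\theta$ on $X$ for all $t$.

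Let $x\ne y$ in $X$, and choose $t$ with $s_{t+1}<|x-y|\le s_t$. The segment $[x,y]$ lies in $B(x,s_t/2)\cup B(y,s_t/2)$, so (b) gives $|f_{t+1}(x)-f_{t+1}(y)|\le(1+2\theta)|x-y|$. By (a), the later layers change the value at each point by at most $\sum_{j>t}\eta s_j\le2\eta|x-y|$. Hence
\begin{equation}\label{eq:copyup}
|f^{(a)}(x)-f^{(a)}(y)|\le(1+C\theta)|x-y|.
\end{equation}
Write $|x-y|=R\eta^u$. By (d) and the same estimate for the later layers,
\begin{equation}\label{eq:copydown}
|f^{(a)}(x)-f^{(a)}(y)|\ge(1-C\theta)|x-y|
\end{equation}
unless $u+25a$ lies in the open interval $(-4,21)$ modulo $T$.

\emph{All copies.} Since $T=25p$, the exception occurs for at most one value of $a$. The map $p^{-1/2}(f^{(0)},\dots,f^{(p-1)})$ therefore preserves all distances up to a factor $1\pm C\theta$. A rescaling gives \eqref{eq:iso}. The dimension is $pm_0\le C\eps^{-4}k\log(\Lambda\log N)$.
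\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}]
We first prove the following claim: if $X$ is finite and lies in $\R^n$, then dimension $C\eps^{-4}k\log(n\Lambda\kappa/\eps)$ suffices. Take $\theta=c\eps$ and $\eta=c'(\theta/(n\Lambda\kappa))^2$.

\medskip\noindent\emph{Step 1: a map that contracts at every point of $X$.} Put $r=\eta^3$ and $\tau=\eta^4$. For $x\in X$ and $l\le n$ let
\[
\pi_l(x)=\min_{y\in X}\{y_l+\rho(x,y)/r\}.
\]
The comparison between $\rho$ and the Euclidean distance gives
\[
x_l-\kappa^2r/4\le\pi_l(x)\le x_l,\qquad|\pi_l(x)-\pi_l(y)|\le|x-y|^2/r .
\]
For $z\in\R^n$ define
\[
\tilde h_l(z)=\min_{y\in X}\{\pi_l(y)+4|z-y|^2/r\}-z_l,\qquad h_l=\min(\tilde h_l,\kappa^2r).
\]
If $y$ attains the minimum, then $\tilde h_l(z)\ge-\kappa^2r/4-|z-y|+4|z-y|^2/r$. Thus $|h_l|\le\kappa^2r$, and $|z-y|\le\kappa r$ wherever $\tilde h_l(z)\le\kappa^2r$. Almost everywhere $\nabla\tilde h_l(z)=8(z-y)/r-e_l$, so $h_l$ is $9\kappa$-Lipschitz.

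Now let $|z-x|\le\tau$ with $x\in X$. Comparing the minimizer $y$ with $x$ gives $\tilde h_l(z)\le\tau+4\tau^2/r<\kappa^2r$ and
\[
4|z-y|^2\le|x-y|^2+4\tau^2\le2|z-y|^2+6\tau^2 .
\]
So $|z-y|\le2\tau$, and $h=(h_l)_l$ satisfies $\|Dh+I\|\le16\sqrt n\,\eta\le\frac12$ almost everywhere on $B(x,\tau)$. By (T6) and the choice of $\eta$, the map $\Upsilon=\id+\sqrt\eta\,h^{[\tau]}$ satisfies
\[
|\Upsilon-\id|\le\eta^2,\quad\|D\Upsilon\|\le1+\theta,\quad\Lip(D\Upsilon)\le\eta^{-5},\quad\|D\Upsilon\|\le1-\tfrac12\sqrt\eta\ \text{ on }X.
\]
The hypotheses on $X$ are invariant under dilations, once $\rho$ is rescaled. So there is a corresponding map $\Upsilon_s$ at every scale $s$.

\medskip\noindent\emph{Step 2: proof of the claim.} Suppose that $f$ is regular at scale $s$ and $\lambda_f\le1+C_0\eta$ on $X$. Then $f\circ\Upsilon_s$ is regular at scale $\eta^7s$. It differs from $f$ by at most $\eta s$ on $X$, and its derivative has norm at most $1+2\theta$ on $U_{s/2}$. On $X$ that norm is at most
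\[
(1+C_0\eta+\eta)(1-\tfrac12\sqrt\eta)\le1 .
\]
Lemma~\ref{lem:layer}, applied to $f\circ\Upsilon_s$ at scale $\eta^7s$, gives a map $f'$ that is regular at scale $\eta^{T+7}s$ and again has $\lambda_{f'}\le1+C_0\eta$ on $X$.

Iterate this double step from the zero map, with $p=\lceil1/\theta\rceil$, $T+7=32p$ and $s_t=R\eta^{32(pt-a)}$ for $0\le a<p$, where $R$ is the diameter of $X$. As in the proof of Theorem~\ref{thm:main}, \eqref{eq:copyup} holds for all pairs: use the derivative bound on $f\circ\Upsilon_{s_t}$ for distances in $(\eta^7s_t,s_t]$, and (b) for distances in $(s_{t+1},\eta^7s_t]$. Inequality \eqref{eq:copydown} holds unless $u+32a\in(-4,28)$ modulo $32p$, which happens for at most one $a$. Concatenating the $p$ copies proves the claim.

\medskip\noindent\emph{Step 3: removing $n$.} Let $X$ be finite, in a space of dimension $n_0$, and put $S=C'k\Lambda\kappa/\eps$ with $C'$ a large absolute constant. As long as $n_i>S^{20}$, apply the claim with accuracy $\eps_i=n_i^{-1/10}$. The new dimension satisfies
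\[
n_{i+1}\le Cn_i^{0.45}\log n_i\le\sqrt{n_i}.
\]
The accuracies sum to at most $2S^{-2}\le\eps/4$. In particular $\Lambda$ and $\kappa$ at most double during the process, after rescaling $\rho$. A last application with accuracy $\eps/2$ gives \eqref{eq:iso} in dimension $C\eps^{-4}k\log S$.

For infinite $X$, embed each finite subset containing a fixed base point, with that point sent to $0$. Take the pointwise limit along an ultrafilter that refines the inclusion order on these subsets.
\end{proof}

\section{Proofs of the Corollaries and of Theorem \ref{thm:learn}}
\begin{proof}[Proof of Corollary \ref{cor:metric}]
The image of $X$ under an optimal embedding in Hilbert space is $(4c_2(X),k)$-homogeneous, and $c_2(X)\le C\log N$ by Bourgain's theorem \cite{Bourgain}. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$. The last assertion uses $c_2(X)\le C\sqrt{k\log N}$ \cite{KLMN}.
\end{proof}

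\begin{proof}[Proof of Corollary \ref{cor:all}]
A maximal $(\delta/4)$-separated subset of $F(\XX)$ has at most $(4\Lambda/\delta)^k$ points. Apply Theorem~\ref{thm:main} to it, extend the resulting map $f$ by (T2), and set $\Phi=f\circ F$. Moving two points to this subset changes their distance, and the distance of their images, by at most $\delta/2$ each.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cdf}]
A metric that lies between $\sqrt\rho$ and $\kappa\sqrt\rho$, up to a scaling, is $(\kappa\Lambda,2k)$-homogeneous. By Theorem~\ref{thm:root} it is therefore enough to bound $\kappa$.

Choose representatives with $|x-z|=\rho(x,z)$. Since distribution functions differ by at most $1$,
\[
d_K(x,z)^2\le\E_t\int|\psi(x,t,\tau)-\psi(z,t,\tau)|\,d\tau\le\E_t\E_g|\langle g(x-z),t\rangle|\le\frac{\rho(x,z)}{\sqrt d}.
\]

1) Let $G$ be finite and put $a(t)=\min_g|\langle x-gz,t\rangle|$. On the open interval of radius $a(t)$ around $\langle x,t\rangle$, the function $\psi(z,t,\cdot)$ is constant. The function $\psi(x,t,\cdot)$ is monotone and jumps by at least $1/|G|$ at the center. The two functions therefore differ by at least $1/(2|G|)$ on one half of the interval. For a unit vector $v$ we have $\mathbb P_t(|\langle v,t\rangle|\le s)\le Cs\sqrt d$. By a union bound, $a(t)\ge c\rho(x,z)/(|G|\sqrt d)$ with probability at least $\frac12$. Hence
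\[
d_K(x,z)^2\ge\frac{c\,\rho(x,z)}{|G|^3\sqrt d},
\]
and we may take $\kappa=C|G|^{3/2}$.

2) The doubling dimension of $\rho$ is at most $k'=k\log_2(4\Lambda)$. By the quantitative form of Assouad's theorem in \cite{GKL}, there is a Hilbert space valued map $\iota$ on $\XX/G$ with $\sqrt{\rho(x,z)}/(Ck')\le|\iota(x)-\iota(z)|\le\sqrt{\rho(x,z)}$. Apply Theorem~\ref{thm:root} to the image of $(F,\zeta\iota)$, for which $\kappa\le Ck'/\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
By \eqref{eq:all}, $\Phi$ is invariant and $d_K(x,x_j)\le2(\min_id_K(x,x_i)+\delta)$. Put $r=\Lambda\ell^{-1/(k+1)}$. We may assume $r\le1$, since otherwise the bound is trivial. A maximal $r$-separated set gives a partition of $F(\XX)$ into at most $(\Lambda/r)^k$ cells of diameter at most $2r$. A cell of probability $q$ contains $x$ and no training point with probability $q(1-q)^\ell\le1/\ell$. Hence
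\[
\E\min_id_K(x,x_i)\le2r+(\Lambda/r)^k/\ell\le3\Lambda\ell^{-1/(k+1)} .
\]
The result follows since $h$ is $L$-Lipschitz.
\end{proof}

\section{Technical tools}\label{app:tools}
\begin{description}
\item[(T1) Johnson--Lindenstrauss \cite{JL}.] Any $N$ points of a Hilbert space admit a map satisfying \eqref{eq:iso} with $m\le C\eps^{-2}\log N$.

\item[(T2) Kirszbraun \cite{BL}.] An $L$-Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to an $L$-Lipschitz map on the whole space.

\item[(T3) Lov\'asz local lemma \cite{AS}.] Consider finitely many events of probability at most $q$, each independent of the family of all the others except at most $\Delta$ of them. If $eq(\Delta+1)\le1$, then with positive probability none of them occurs.

\item[(T4) Optimal couplings and proximal maps \cite{Villani,Moreau}.] Suppose that a coupling of two compactly supported probability measures on $\R^n$ maximizes $\int\langle p,\xi\rangle$. Then $\xi\in\partial u(p)$ on its support for some finite convex function $u$. One can take $u$ to be a supremum of affine functions with slopes in the support of the second marginal. For any finite convex $u$, the map $(\id+\partial u)^{-1}$ is everywhere defined, is $1$-Lipschitz, and is the gradient of a convex function.

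\item[(T5) Gaussian concentration.] Let $\xi\sim\mathcal N(0,I_m/m)$, $0<\theta<\frac1{10}$ and $m\ge\theta^{-2}$. Let $0\preceq P\preceq I$ with $\tr(I-P^2)\le\theta m$. Then each of the events $|\xi|>1+\theta$ and $|P\xi|<1-2\theta$ has probability at most $e^{-\theta^2m/2}$. Indeed, both norms are $1$-Lipschitz functions of $\xi$, with $\E|\xi|\le1$ and $\E|P\xi|\ge(1-\theta-1/m)^{1/2}\ge1-\theta$.

\item[(T6) Averaging.] Let $g$ be $L$-Lipschitz on $\R^n$, or on a ball. At distance more than $\sigma$ from the boundary, $g^{[\sigma]}$ is $C^1$, with $Dg^{[\sigma]}=(Dg)^{[\sigma]}$, $|g^{[\sigma]}-g|\le L\sigma$ and $\Lip(Dg^{[\sigma]})\le2nL/\sigma$. The last bound holds because the symmetric difference of $B(z,\sigma)$ and $B(z',\sigma)$ has relative volume at most $2n|z-z'|/\sigma$. Averaging fixes affine maps.

\item[(T7) A partition of unity.] Fix a smooth function $\vartheta$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\vartheta(t-j)^2=1$. For a mesh $a>0$ and $Q\in\mathbb Z^n$, put $\chi_Q(z)=\prod_l\vartheta(z_l/a-Q_l)$. This function is supported in a cube of side $2a$. The $\ell_2$-valued map $\chi=(\chi_Q)_Q$ satisfies
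\[
|\chi|=1,\qquad\|D\chi\|\le C/a,\qquad\|D^2\chi\|\le Cn/a^2 .
\]
Indeed, $\chi$ is a tensor product of $n$ unit vectors, each orthogonal to its own derivative.

\item[(T8) Positive parts.] For symmetric matrices, $\|S_+-S'_+\|_{\HS}\le\|S-S'\|_{\HS}$, since $S_+$ is the nearest point to $S$ in the positive semi-definite cone.
\end{description}

\end{document}
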